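# How Much Must Gradient Methods Slow Down in Low-Precision Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-precision training evaluates gradients at weights that have been rounded to a few bits. Particular optimizers are known to slow down as a result. We show that on smooth convex objectives every optimizer must, and we determine by how much. If gradients can be evaluated only at floating-point vectors with unit roundoff $u$, the best error that a randomized method can guarantee after $T$ steps is, up to absolute constants,

$$\min\Big\{LR^2,\ \frac{LR^2}{T^2}+\frac{(\sigma+uLR)R}{\sqrt T}+u^2LR^2\Big\}.$$

Here $L$ is the smoothness constant, $R$ bounds the norm of a minimizer, and $\sigma$ is the gradient noise. The term $uLR^2/\sqrt T$ remains with exact gradients, unlimited master weights and any rounding rule. Reaching the precision floor takes $\Theta(u^{-2})$ exact gradients, against $\Theta(u^{-1})$ in full precision. We also prove a polynomial slowdown for every fixed number format. It implies that acceleration requires more memory than gradient descent.

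## 1 Introduction

In mixed-precision training, an optimizer keeps accurate master weights, casts them to a short format, and evaluates the gradient at the result (Micikevicius et al., 2018). Yun (2025) asks why such training is slower than training in full precision. That paper models a quantized gradient as $qg$ plus noise, with a shrinkage factor $q\le1$, and shows that the standard bounds for stochastic gradient descent (SGD) worsen as $q$ decreases. This compares two upper bounds for one algorithm, and a known factor $q$ can be cancelled by the stepsize. It leaves open whether a better schedule, rounding rule or optimizer could remove the slowdown altogether.

We study this question through oracle complexity. The only restriction is that gradients are evaluated at representable points. The optimizer chooses those points, may randomize, and has unlimited memory and exact arithmetic. Any loss in this model is therefore caused by the number format.

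**Our contribution.** We determine the minimax rate for floating-point weights up to absolute constants (Theorem 1). It can be summarized as follows.

> *Above the precision floor, rounding the weights costs the best possible optimizer as much as adding gradient noise of size $uLR$.*

The upper bound follows from known methods for inexact oracles. The matching lower bound is our main result. Its proof constructs a smooth function that is as hard as a nonsmooth one when it is observed only at representable points.

The same construction applies to an arbitrary set of representable vectors (Theorem 2) and gives a memory lower bound (Corollary 3). Among methods that use the least possible memory, up to $O(1)$ bits per parameter, the $1/\varepsilon$ complexity of gradient descent is optimal.

## 2 Related Works

The full-precision minimax rate is classical (Nemirovski and Yudin, 1983; Lan, 2012). Most low-precision analyses concern a fixed algorithm. Li et al. (2017) bound the error of SGD with stochastic rounding or master weights. Nikdan et al. (2026) replace master weights by error feedback through momentum. Kim and Park (2026) prove lower bounds for stochastically rounded gradient descent on quadratics, and Wang and Mahoney (2026) obtain matching bounds for rounded SGD in a linear model.

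Another line of work limits the bits of each gradient (Mayekar and Tyagi, 2020; M. Kim, 2026) or corrupts gradients by a relative error (Kornilov et al., 2023; Vasin and Gasnikov, 2026). These models allow queries at arbitrary points and degrade the answers. Our lower bounds restrict the points and leave the answers exact.

Memory lower bounds in convex optimization were prompted by Woodworth and Srebro (2019). Those of Marsden et al. (2022) and Blanchard (2024) concern nonsmooth or feasibility problems whose target error is small in terms of the dimension. They do not separate gradient descent from accelerated methods.

**Error accumulation.** The closest work is that of Devolder, Glineur and Nesterov (2014). They observe that a gradient evaluated at a shifted point is an instance of their $(\delta,L)$-oracle. Intermediate gradient methods for that oracle (Devolder et al., 2013; Dvurechensky and Gasnikov, 2016) essentially give our upper bound. They also show that acceleration must accumulate error for general $(\delta,L)$-oracles. That argument uses nonsmooth objectives, so it does not apply to exact gradients of a smooth objective at points chosen by the method. To our knowledge, no lower bound on the rate beyond the classical terms and the precision floor was known in that case.

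Our proof uses the maximum of linear functions of Nemirovski and Yudin (1983), its local smoothing by Guzmán and Nemirovski (2015), and random hidden directions as in Woodworth and Srebro (2016). A function that masks distant queries appears in Bubeck et al. (2019). Lemma 1 is in the spirit of the lattice-avoidance estimates of Rudelson and Vershynin (2009). The new ingredient is to let the offsets of the linear functions depend on the rounding residual.

## 3 Problem Setup

**Notation.** Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The floating-point numbers with $p\ge1$ significand bits are

$$\mathbb F_p=\{m2^e: m,e\in\mathbb Z,\ |m|\le2^p\},\qquad u=2^{-p}.$$

This set contains FP16 for $p=11$, BF16 for $p=8$, FP8 for $p=4$ and FP4 for $p=2$, each with arbitrary power-of-two scale factors. Rounding to nearest satisfies $\|\mathrm{fl}(w)-w\|\le u\|w\|$.

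**Problem Setup.** A method minimizes $F:\mathbb R^d\to\mathbb R$ by making $T$ adaptive queries and returning any $\hat w\in\mathbb R^d$. Its error is $\mathbb E[F(\hat w)-F_*]$, where $F_*=\min F$. A *format* is a countable set $\mathcal C\subset\mathbb R^d$, fixed before $F$ is chosen. The *exact oracle* returns both $F(w)$ and $\nabla F(w)$.

## 4 Theoretical Analysis

All proofs are in the Appendix.

**Assumption 1 (Smooth convex objective).** The function $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $F$ has a minimizer $w_*$ with $\|w_*\|\le R$.

**Assumption 2 (Gradient moments).** Conditionally on the past, the answer $g$ to a query $w$ satisfies

$$\mathbb Eg=\nabla F(w),\qquad \mathbb E\|g-\nabla F(w)\|^2\le\sigma^2+\|\nabla F(w)\|^2.$$

The last term allows for unbiased rounding of the gradient itself.

**Assumption 3 (Representable queries).** Every query lies in $\mathcal C$. The method is otherwise unrestricted and may be randomized.

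The lower bounds rest on one geometric property. Given $\theta\in\mathbb R^d$ and a subspace $E$, write $w-\theta=y(w)+r(w)$ with $y(w)\in E$ and $r(w)\in E^\perp$. For $0<\rho\le1$, define the tube

$$\Omega=\{w:\|y(w)\|\le10,\ \|r(w)\|\le10\rho\}.$$

We call $(\theta,E)$ *$(\rho,s,\Delta)$-separating* for $\mathcal C$ if, for all $w,w'\in\mathcal C\cap\Omega$,

$$\|y(w)-y(w')\|\ge s\quad\Longrightarrow\quad\|r(w)-r(w')\|\ge\Delta.\tag{1}$$

In words, a representable point cannot move along $E$ without changing its residual $r$.

**Lemma 1.** *If $d\ge Ck\ln(2/u)$, there is a pair $(\theta,E)$ with $\|\theta\|\le200$ and $\dim E=k$ that is $(\rho,150u,u)$-separating for $\mathbb F_p^d$, for every $\rho\le1$.*

**Lemma 2.** *Let $B\ge1$, $|\mathcal C|\le(B/\rho)^d$ and $\Delta=2^{-21}\rho/B^2$. If $d\ge Ck\ln(1/\Delta)$, there is a pair $(\theta,E)$ with $\|\theta\|\le2$ and $\dim E=k$ that is $(\rho,\rho,\Delta)$-separating for $\mathcal C$.*

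**Lemma 3.** *Let $0<\delta\le\min\{s,\rho\}$, and let $(\theta,E)$ be $(\rho,s,3\delta)$-separating for $\mathcal C$. Suppose that the integer $N\ge1$ satisfies*

$$N\le\Big(\frac{\delta^2}{64s\rho^2}\Big)^2,\qquad \dim E\ge N+400s^{-2}\ln(2N).$$

*Then every method that makes fewer than $N$ exact-oracle queries in $\mathcal C$ has error at least $\rho^2$ on some convex, $4$-smooth function with a minimizer within distance $6$ of $\theta$.*

The classical hard function is a maximum of $N$ linear pieces. Each piece is set below the previous one so that a query reveals only one new piece. These offsets add up, which limits the classical lower bound to order $1/N^2$.

In Lemma 3, each piece has an offset of at most $\delta^2/2$, and the offset depends on $r$. By (1), the residual of a query certifies how far the method has progressed. The objective uses it to lower the pieces that the method has not yet reached, so the offsets no longer need to accumulate.

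**Theorem 1 (Smooth Convex Objective, Floating-Point Weights).** *Let $\mathcal C=\mathbb F_p^d$ and $T\ge1$. Under Assumptions 1–3,*

$$\sup_d\ \inf_{\text{method}}\ \sup_{F,\ \text{oracle}}\mathbb E[F(\hat w)-F_*]\ \asymp\ \min\Big\{LR^2,\ \frac{LR^2}{T^2}+\frac{(\sigma+uLR)R}{\sqrt T}+u^2LR^2\Big\}.$$

*Moreover, whenever $d\ge Cu^{-2}\ln^2(2/u)$, every method has worst-case error at least $cLR^2(u/\sqrt T+u^2)$, even with the exact oracle.*

The upper bound is attained by an accelerated method with master weights and rounding to nearest, with its momentum horizon capped at about $1/(u\sqrt T)$. Stochastic rounding and error feedback therefore cannot improve the worst-case order.

The next theorem covers other designs, including nonuniform codebooks, general block scales and vector quantization.

**Theorem 2 (Smooth Convex Objective, Arbitrary Formats).** *Let $0<\varepsilon\le1/512$, $d\ge C\varepsilon^{-1}\ln^2(1/\varepsilon)$, $\gamma\ge0$, and*

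$$b=\tfrac12\log_2(1/\varepsilon)+\gamma.\tag{2}$$

*If $|\mathcal C|\le2^{bd}$, a method with the exact oracle that guarantees error $\varepsilon LR^2$ under Assumptions 1 and 3 needs*

$$T\ge\lfloor c\,2^{-8\gamma}/\varepsilon\rfloor.\tag{3}$$

*Conversely, if $\gamma\ge C$, some format of this size admits a method with $T\le C(\varepsilon^{-1/2}+2^{-2\gamma}/\varepsilon)$.*

Say that a method *uses $b$ bits per parameter* if its state between queries takes at most $2^{bd}$ values, and its queries and output are determined by the state and the step number. The state update may be any randomized function of the state, the step number and the exact oracle's answer.

**Corollary 3 (Acceleration Requires Memory).** *Let $\varepsilon,d$ be as in Theorem 2, and write $b$ as in (2) with $\gamma\in\mathbb R$. Consider methods that use $b$ bits per parameter and guarantee error $\varepsilon LR^2$ under Assumption 1.*

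1. *No such method exists if $\gamma<-2$.*
2. *Projected gradient descent with stochastic rounding is such a method for $\gamma=5$, with $T=\lceil1/\varepsilon\rceil$.*
3. *For $\gamma\ge0$, every such method satisfies (3).*

Gradient descent thus runs with $\frac12\log_2(1/\varepsilon)+O(1)$ bits per parameter. The accelerated complexity $O(\varepsilon^{-1/2})$ needs at least $\frac9{16}\log_2(1/\varepsilon)-O(1)$.

**Remark (Strong Convexity).** The slowdown also occurs for strongly convex objectives, the class considered by Yun (2025). Add $\frac\mu2\|w\|^2$ to a hard $L/2$-smooth objective. The new minimizer still has norm at most $R$, and error $\mu R^2$ for the sum implies error $\frac32\mu R^2$ for the original. Let $\kappa=L/\mu$ with $C\le\kappa\le cu^{-2}$. By Theorem 1, reaching error $\mu R^2$ with exact gradients takes $\Theta(\sqrt\kappa+u^2\kappa^2)$ queries.

**Comparison with full precision.** For $\sigma=0$, Theorem 1 gives three regimes. Errors are in units of $LR^2$.

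| Steps | Full precision | Unit roundoff $u$ |
|---|---|---|
| $T\le u^{-2/3}$ | $T^{-2}$ | $T^{-2}$ |
| $u^{-2/3}\le T\le u^{-2}$ | $T^{-2}$ | $u/\sqrt T$ |
| $T\ge u^{-2}$ | $T^{-2}$ | $u^2$ |

The slowdown begins at error $u^{4/3}$, well above the floor $u^2$. In the middle regime, the number of steps needed for a given error scales as $4^{-p}$. With noisy gradients, the middle term is absorbed once $\sigma\ge uLR$.

## 5 Conclusion

Low-precision weights slow down every optimizer on smooth convex problems, even when gradients are exact. For floating point, the loss equals that of an additional noise level $uLR$, together with the usual floor.

These are worst-case results, and we have not optimized the constants. For arbitrary formats, a gap remains between $2^{-8\gamma}$ and $2^{-2\gamma}$. The lower bounds also require the format to be fixed before the objective. We do not know whether a grid with a fresh random shift at every step permits faster convergence.

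# Appendix

We use the following standard facts. See Davidson and Szarek (2001) for (F1) and (F2), and Ball (1997) for (F4).

- **(F1)** Let $A$ be a $d\times k$ matrix with independent $N(0,1/d)$ entries, where $k\le d/16$. With probability at least $1-2e^{-d/32}$, all its singular values lie in $[\frac12,\frac32]$.
- **(F2)** If $\Gamma\sim N(0,I_d/d)$, then $\mathbb P(\|\Gamma\|>2)\le e^{-d/2}$.
- **(F3)** A ball of radius $t$ in $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}t^d$. Its probability under $N(0,vI_d/d)$ is therefore at most $(2t)^d$ when $v\ge0.9$.
- **(F4)** If $v$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb P(|\langle v,y\rangle|>t\|y\|)\le2e^{-mt^2/2}$.
- **(F5)** Any subset of a ball of radius $a$ in $\mathbb R^k$ contains a $t$-net of itself with at most $(1+2a/t)^k$ points.

We also use one property of floating point. If $\lambda$ is a power of two, then

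$$x\in\mathbb F_p\ \text{ and }\ x\ge\lambda\quad\Longrightarrow\quad x\in u\lambda\mathbb Z.\tag{4}$$

Indeed, $m2^e\ge\lambda$ with $m\le2^p$ forces $2^e\ge u\lambda$.

### Proof of Lemma 1

Choose a power of two $\lambda$ with $50\le\lambda\sqrt d<100$. Set $\theta=(2\lambda,\dots,2\lambda)$ and $\tau=u\lambda$. Let $\mathcal Z$ be the set of vectors with at least $3d/4$ coordinates in $\tau\mathbb Z$.

A point $w\in\Omega$ satisfies $\|w-\theta\|^2\le200$, so at most $200/\lambda^2\le0.08d$ of its coordinates are below $\lambda$. By (4), $w-w'\in\mathcal Z$ for all $w,w'\in\mathbb F_p^d\cap\Omega$.

Let $A$ be as in (F1), and fix $x\in\mathbb R^k$ with $100u\le\|x\|\le40$. The coordinates of $Ax$ are independent Gaussians with standard deviation at least $\tau$. Their density $\varphi$ is unimodal, so for every $t$,

$$\sum_{j\in\mathbb Z}\varphi(t+j\tau)\le\frac1\tau+\max\varphi\le\frac{1.4}\tau.$$

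Each coordinate is therefore within $\tau/10$ of $\tau\mathbb Z$ with probability at most $0.28$. By Hoeffding's inequality, except with probability $e^{-d/11}$, at least $d/2$ coordinates are farther than $\tau/10$ from $\tau\mathbb Z$. In that case

$$\operatorname{dist}(Ax,\mathcal Z)\ge\frac\tau{10}\sqrt{d/4}\ge2.5u.$$

Take a $u$-net of the shell $100u\le\|x\|\le40$ with at most $(81/u)^k$ points. Since $d\ge Ck\ln(2/u)$, some $A$ satisfies both the conclusion of (F1) and the last display at every net point. For this $A$, we have $\operatorname{dist}(Ax,\mathcal Z)\ge2.5u-1.5u=u$ on the whole shell.

Let $E$ be the range of $A$. Suppose that $w,w'\in\mathbb F_p^d\cap\Omega$ and $\|y(w)-y(w')\|\ge150u$. This norm is also at most $20$, so $y(w)-y(w')=Ax$ for some $x$ in the shell. Hence

$$\|r(w)-r(w')\|=\|(w-w')-Ax\|\ge u.\qquad\blacksquare$$

### Proof of Lemma 2

Draw $\theta\sim N(0,I_d/d)$ and an independent $A$ as in (F1). Let $E$ be the range of $A$, and fix a $\Delta$-net of the ball of radius $20$ in $\mathbb R^k$.

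Suppose that the conclusion of (F1) holds and that $w,w'$ violate (1) with $s=\rho$. The preimages of $y(w),y(w')$ under $A$ lie in that ball and are at least $2\rho/3$ apart. Let $x,x'$ be their nearest net points, so that $\|x-x'\|\ge\rho/2$. With $Z=\theta+Ax$ and $Z'=\theta+Ax'$, we have

$$\|w-Z\|\le11\rho,\qquad\|w'-Z'\|\le11\rho,\qquad\|(w-Z)-(w'-Z')\|\le4\Delta.\tag{5}$$

Now fix net points with $\|x-x'\|\ge\rho/2$. We bound the probability that some $w,w'\in\mathcal C$ satisfy (5).

The pairs $(Z_i,Z'_i)$ are independent Gaussian vectors. Their covariance is $1/d$ times the Gram matrix of $(1,x)$ and $(1,x')$. The determinant of that Gram matrix is at least $\|x-x'\|^2$, so

$$\operatorname{Var}(Z'_i\mid Z_i)\ge\frac{\|x-x'\|^2}{(1+\|x\|^2)d}\ge\frac{(\rho/41)^2}d.$$

We may therefore realize $Z'=Z''+(\rho/41)\Gamma$, where $\Gamma\sim N(0,I_d/d)$ is independent of $(Z,Z'')$. Both $Z$ and $Z''$ are centered isotropic Gaussians with coordinate variance at least $0.9/d$.

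By (F3), the expected number of points of $\mathcal C$ within $12\rho$ of $Z$ is at most $(24B)^d$. The same holds for $Z''$. By Markov's inequality, both numbers are at most $(48B)^d$, except with probability $2\cdot2^{-d}$.

If $\|\Gamma\|\le2$, any $w,w'$ satisfying (5) are among these points. For each such pair, the last condition in (5) confines $\Gamma$ to a ball of radius $164\Delta/\rho$. Conditioning on $(Z,Z'')$ and using (F2) and (F3), the probability in question is at most

$$2\cdot2^{-d}+e^{-d/2}+(48B)^{2d}(328\Delta/\rho)^d\le4e^{-d/2}.$$

There are at most $(41/\Delta)^{2k}$ pairs of net points. For $d\ge Ck\ln(1/\Delta)$, with positive probability (5) holds for none of them, the conclusion of (F1) holds, and $\|\theta\|\le2$. $\blacksquare$

### Proof of Lemma 3

We identify $w$ with $(y,r)\in E\times E^\perp$. Put $G=\delta^2/(16s)$. The hypotheses give

$$Gs=\delta^2/16,\qquad G\le\delta/16,\qquad G/\sqrt N\ge4\rho^2.$$

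Let $v_1,\dots,v_N$ be a uniformly random orthonormal system in $E$.

**Step 1: the pieces.** For $1\le j\le N$, define

$$\mathcal C_j=\{w\in\mathcal C\cap\Omega:\langle v_i,y(w)\rangle\le-2s\text{ for all }i<j\},\qquad \mathcal R_j=\{r(w)/2:w\in\mathcal C_j\},$$

$$a_j(r)=\tfrac12\min\{\delta,\operatorname{dist}(r,\mathcal R_j)\}^2,\qquad\phi_j(y,r)=G\langle v_j,y\rangle-a_j(r).$$

The distance to an empty set is $\infty$. The offset $a_j$ is $\delta$-Lipschitz and takes values in $[0,\delta^2/2]$. The piece $\phi_j$ depends only on $v_1,\dots,v_j$. The function $\phi_j+\frac12\|r\|^2$ is convex, because

$$\tfrac12\|r\|^2-a_j(r)=\max\Big\{\tfrac12\|r\|^2-\tfrac12\delta^2,\ \sup_{z\in\mathcal R_j}\big(\langle z,r\rangle-\tfrac12\|z\|^2\big)\Big\}.$$

**Step 2: smoothing.** For $n\le N$, let $H_n$ be the Moreau envelope, with parameter $1$, of $\max_{j\le n}\phi_j+\frac12\|r\|^2$. It is convex and $1$-smooth. Completing the square gives $H_n=\frac14\|r\|^2+h_n$, where

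$$h_n(y,r)=\min_{\eta\in E,\ \zeta\in E^\perp}\Big\{\max_{j\le n}\phi_j(y+\eta,\ r/2+\zeta)+\tfrac12\|\eta\|^2+\|\zeta\|^2\Big\}.\tag{6}$$

The maximum in (6) is $G$-Lipschitz in $\eta$ and $\delta$-Lipschitz in $\zeta$. Comparing a minimizer with the points obtained by slightly shrinking $\eta$ or $\zeta$ shows that it satisfies

$$\|\eta\|\le G,\qquad\|\zeta\|\le\delta/2.\tag{7}$$

It also follows from (6) that $h_n$ is Lipschitz with constant $G+\delta/2\le\rho$, and that

$$G\max_{j\le n}\langle v_j,y\rangle-\delta^2\le h_n(y,r)\le G\max_{j\le n}\langle v_j,y\rangle.\tag{8}$$

**Step 3: masking distant queries.** Let

$$Q=\sqrt{1+\|y\|^2+\|r\|^2/\rho^2},\qquad W=\rho^2(Q-6).$$

The function $W$ is convex, $\rho$-Lipschitz and $1$-smooth. Define a smooth maximum by

$$S(a,a')=\max_{0\le\nu\le1}\{\nu a+(1-\nu)a'+\rho^2\nu(1-\nu)\}.$$

It is convex and nondecreasing in each argument, and it lies between $\max\{a,a'\}$ and $\max\{a,a'\}+\rho^2/4$. The maximizing $\nu$ is $\frac12+(a-a')/(2\rho^2)$, clipped to $[0,1]$. In particular, $S(a,a')=a'$ when $a\le a'-\rho^2$. Set

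$$F_n=S\big(H_n,\ W+\tfrac14\|r\|^2\big)=\tfrac14\|r\|^2+S(h_n,W).$$

Then $F_n$ is convex and depends only on $v_1,\dots,v_n$. Its gradient is

$$\nabla F_n=\nu\nabla H_n+(1-\nu)\nabla\big(W+\tfrac14\|r\|^2\big).$$

The two gradients on the right are $\frac32$-Lipschitz and differ by at most $2\rho$. The weight $\nu$ is $1/\rho$-Lipschitz in $w$. Hence $\nabla F_n$ is Lipschitz with constant $\frac32+2\le4$.

The hard objective is $F=F_N$. At $y=-N^{-1/2}\sum_jv_j$ and $r=0$, both $h_N$ and $W$ are at most $-4\rho^2$. Therefore

$$F_*\le-3.75\rho^2.\tag{9}$$

Since $F\ge W$, a minimizer exists and has $Q<6$. It lies within distance $6$ of $\theta$.

**Step 4: a query reveals at most one new direction.** Call $w=(y,r)$ *$n$-blind* if $|\langle v_j,y\rangle|\le s\|y\|/10$ for all $j\ge n$. We claim that

$$w\in\mathcal C\text{ is }n\text{-blind}\quad\Longrightarrow\quad F_N=F_n\text{ in a neighborhood of }w.\tag{10}$$

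In this step, all pieces are evaluated at $(y+\eta,r/2+\zeta)$, with $(\eta,\zeta)$ ranging over (7). Suppose that one piece of index at most $n$ exceeds all pieces of index above $n$ by a uniform positive margin. Because the pieces are Lipschitz, (6) then gives $h_N=h_n$ near $w$.

*Case 1: $w\in\Omega$.* Here $|\langle v_j,y\rangle|\le s$ for all $j\ge n$. Let $i$ be the first index with $\langle v_i,y\rangle>-2s$. Then $i\le n$ and $w\in\mathcal C_i$, so $r/2\in\mathcal R_i$. Consequently,

$$\phi_i\ge-2Gs-G^2-\delta^2/8>-0.26\,\delta^2.$$

Now let $j>n$. Every $w'\in\mathcal C_j$ has $\langle v_n,y(w')\rangle\le-2s$, and hence $\|y(w')-y\|\ge s$. Separation gives $\|r(w')-r\|\ge3\delta$. Thus $\operatorname{dist}(r/2+\zeta,\mathcal R_j)\ge\delta$, and

$$\phi_j\le Gs+G^2-\delta^2/2<-0.43\,\delta^2.$$

This is the required margin.

*Case 2: $w\notin\Omega$.* Here $Q=Q(w)>10$. For $j>n$,

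$$\phi_j\le G\langle v_j,y\rangle+G^2\le\frac{\rho^2Q}{160}+\frac{\rho^2}{256}<\frac{\rho^2Q}{100}.$$

If some $i\le n$ has $G\langle v_i,y\rangle\ge\rho^2Q/10$, then

$$\phi_i\ge\frac{\rho^2Q}{10}-G^2-\frac{\delta^2}2>\frac{\rho^2Q}{25},$$

and we again have a margin. Otherwise, (8) shows that $h_n(w)$ and $h_N(w)$ are at most $\rho^2Q/10<W(w)-\rho^2$. Both $F_n$ and $F_N$ then equal $\frac14\|r\|^2+W$ near $w$. This proves (10).

**Step 5: blind points are suboptimal.** Let $w\in\mathbb R^d$ be $N$-blind. If $\|y\|\le10$, then (8) gives

$$F(w)\ge h_N(w)\ge-Gs-\delta^2\ge-\tfrac{17}{16}\rho^2.$$

If $\|y\|>10$, then $F(w)\ge W(w)>0$. In both cases, (9) gives $F(w)-F_*\ge2\rho^2$.

**Step 6: every method stays blind.** Fix the method's random seed. We may assume that it makes exactly $N-1$ queries. Consider an auxiliary run in which the $n$th query $w_n$ is answered using $F_n$, and call the output $w_N$. Then $w_n$ is a function of $v_1,\dots,v_{n-1}$.

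Given these vectors, each $v_j$ with $j\ge n$ is uniform on the unit sphere of a subspace of dimension at least $\dim E-N$. By (F4), the probability that some $w_n$ fails to be $n$-blind is at most

$$2N^2\exp\big(-(\dim E-N)s^2/200\big)\le\tfrac12.$$

Outside this event, (10) and induction on $n$ show that the auxiliary run coincides with the run on $F$. Step 5 then gives error at least $2\rho^2$. Averaging over the seed and the directions, some fixed choice of $v_1,\dots,v_N$ gives expected error at least $\rho^2$. $\blacksquare$

### Proof of Theorem 1

**Lower bound.** The set $\mathbb F_p^d$ is invariant under scaling by powers of two. For the terms involving $u$, it therefore suffices to construct $4$-smooth examples with minimizers of norm at most $206$ and error at least $cu^2$ or $cu/\sqrt T$. Rescaling then multiplies the error by at least $cLR^2$.

*The term $u^2$.* Choose a power of two $\lambda$ with $1\le\lambda\sqrt d<2$, and let every coordinate of $\theta$ equal $\lambda(1+u/2)$. By (4), $\operatorname{dist}(\theta,\mathbb F_p^d)\ge u/2$. Fix a smooth function $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac13,\infty)$. With $x=w-\theta$, let

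$$F_\pm(w)=\tfrac12\|x\|^2\pm c_0u\,x_1\,\chi(\|x\|/u).$$

For a small absolute constant $c_0>0$, both functions are convex and $2$-smooth, with minimum value $-c_0^2u^2/2$. They agree near every representable point, so no method can distinguish them. Since $F_++F_-\ge0$, one of them forces error at least $c_0^2u^2/2$.

*The term $u/\sqrt T$.* Let $N=T+1$. If $u\sqrt N>1/9600$, then $u/\sqrt T\le Cu^2$, and the previous paragraph suffices. Otherwise, set

$$s=150u,\qquad\delta=u/3,\qquad\rho^2=\frac{\delta^2}{64s\sqrt N}=\frac u{86400\sqrt N}.$$

Then $\delta\le\min\{s,\rho\}$ and $\rho\le1$. Also,

$$k=\lceil N+400s^{-2}\ln(2N)\rceil\le Cu^{-2}\ln(2/u).$$

For $d\ge Cu^{-2}\ln^2(2/u)$, Lemmas 1 and 3 give error at least $\rho^2\ge cu/\sqrt T$.

*The classical terms.* Even with unrestricted queries, every randomized method has worst-case error at least

$$c\big(LR^2/T^2+\min\{LR^2,\sigma R/\sqrt T\}\big)$$

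in sufficiently high dimension, for unbiased gradients of variance at most $\sigma^2$. See Nemirovski and Yudin (1983), or the one-machine case of the lower bound of Woodworth et al. (2021). Taking the largest of these bounds proves the lower bound in the theorem.

**Upper bound.** Returning $0$ gives error at most $LR^2/2$. For the other bound, we use an intermediate gradient method (Devolder et al., 2013), written as a linear coupling (Allen-Zhu and Orecchia, 2017). Define

$$K=\max\Big\{1,\min\Big\{T,\frac1{u\sqrt T}\Big\}\Big\},\qquad K_t=\min\Big\{\frac{t+1}2,K\Big\},\qquad\alpha=\min\Big\{\frac1{4L},\frac R{\sigma K\sqrt T}\Big\}.$$

Let $\Pi$ be the projection onto the ball of radius $R$ around $0$. Starting from $x_1=z_1=0$, iterate

$$\bar w_t=\Big(1-\frac1{K_t}\Big)x_t+\frac{z_t}{K_t},\qquad x_{t+1}=\bar w_t-\alpha g_t,\qquad z_{t+1}=\Pi\Big(z_t-\frac{\alpha K_t}2g_t\Big),$$

where $g_t$ is the answer at $w_t=\mathrm{fl}(\bar w_t)$. Write $\nabla_t=\nabla F(w_t)$ and $e_t=\|w_t-\bar w_t\|$, and let $\mathbb E_t$ denote expectation given the past. Then

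$$\mathbb E_t\|g_t\|^2\le2\|\nabla_t\|^2+\sigma^2,\qquad e_t^2\le2u^2\big(\|\bar w_t-w_*\|^2+R^2\big).\tag{11}$$

*Size of the rounding errors.* Co-coercivity gives $\langle\nabla_t,w_t-w_*\rangle\ge\|\nabla_t\|^2/L$, and so

$$\langle\nabla_t,\bar w_t-w_*\rangle\ge\frac{\|\nabla_t\|^2}{2L}-\frac{Le_t^2}2.$$

By (11) and the choice of $\alpha$,

$$\mathbb E_t\|x_{t+1}-w_*\|^2\le\|\bar w_t-w_*\|^2+e_t^2/4+R^2/T.$$

Put $D_t=\mathbb E\|x_t-w_*\|^2$ and $\tau_t=1/K_t\ge u^2$. By convexity, $\mathbb E\|\bar w_t-w_*\|^2\le(1-\tau_t)D_t+4\tau_tR^2$. Together with (11), this gives

$$D_{t+1}\le(1-\tau_t/2)D_t+6.5\,\tau_tR^2+R^2/T.$$

By induction, $D_t\le(13+(t-1)/T)R^2$. Hence $\mathbb E\|\bar w_t-w_*\|^2\le14R^2$ and $\mathbb Ee_t^2\le30u^2R^2$ for $t\le T$.

*One step.* The affine function $\ell_t(x)=F(w_t)+\langle\nabla_t,x-w_t\rangle$ satisfies

$$\ell_t(x)\le F(x)\le\ell_t(x)+L\|x-\bar w_t\|^2+Le_t^2.$$

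The three update rules therefore give

$$\mathbb E_tF(x_{t+1})\le\ell_t(\bar w_t)-\tfrac\alpha2\|\nabla_t\|^2+\tfrac\alpha4\sigma^2+Le_t^2,$$

$$K_t\big(\ell_t(\bar w_t)-F_*\big)\le(K_t-1)\big(F(x_t)-F_*\big)+\langle\nabla_t,z_t-w_*\rangle,$$

$$K_t\langle\nabla_t,z_t-w_*\rangle\le\frac{\|z_t-w_*\|^2-\mathbb E_t\|z_{t+1}-w_*\|^2}\alpha+K_t^2\big(\tfrac\alpha2\|\nabla_t\|^2+\tfrac\alpha4\sigma^2\big).$$

Let $f_t=\mathbb E[F(x_t)-F_*]$ and $Z_t=\mathbb E\|z_t-w_*\|^2$. Combining the three inequalities yields

$$K_t^2f_{t+1}-K_t(K_t-1)f_t\le\frac{Z_t-Z_{t+1}}\alpha+K_t^2\big(\tfrac\alpha2\sigma^2+30u^2LR^2\big).\tag{12}$$

*Summation.* Set $\omega_t=K_t^2-K_{t+1}(K_{t+1}-1)$ for $t<T$, and $\omega_T=K_T^2$. These weights are nonnegative because $1\le K_{t+1}\le K_t+\frac12$. Since $K_1=1$, they satisfy $\sum_t\omega_t=\sum_tK_t\ge KT/4$.

Return $\hat w=\sum_t\omega_tx_{t+1}/\sum_t\omega_t$. Summing (12) and using convexity,

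$$\begin{aligned}\mathbb E[F(\hat w)-F_*]&\le\frac{4R^2}{\alpha KT}+K\big(\tfrac\alpha2\sigma^2+30u^2LR^2\big)\\&\le\frac{16LR^2}{T^2}+\frac{46uLR^2+5\sigma R}{\sqrt T}+30u^2LR^2.\qquad\blacksquare\end{aligned}$$

### Proof of Theorem 2

Rescale so that $L=4$ and $R=8$. This does not change $|\mathcal C|$. Set $\rho^2=512\varepsilon=2\varepsilon LR^2$ and $B=2^{\gamma+5}$, so that $|\mathcal C|\le(B/\rho)^d$. Take $\Delta$ from Lemma 2, and let

$$s=\rho,\qquad\delta=\Delta/3,\qquad N=\Big\lfloor\Big(\frac{\delta^2}{64\rho^3}\Big)^2\Big\rfloor=\lfloor c\,2^{-8\gamma}/\varepsilon\rfloor.$$

If $N=0$, there is nothing to prove. Otherwise $2^{8\gamma}\le1/\varepsilon$, and so $\ln(1/\Delta)\le C\ln(1/\varepsilon)$. The subspace dimension required by Lemma 3 is at most $C\varepsilon^{-1}\ln(1/\varepsilon)$. The assumption on $d$ therefore allows us to apply Lemmas 2 and 3. They show that fewer than $N$ queries leave error at least $2\varepsilon LR^2$ on an objective with a minimizer of norm at most $8$. This proves (3).

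For the converse, let $0<u\le1$, and let $\mathcal C$ consist of the points of $(2uR/\sqrt d)\mathbb Z^d$ with norm at most $6R$. By (F3), $|\mathcal C|\le(C/u)^d$.

Run the method from the proof of Theorem 1 with exact gradients, rounding to this lattice. Then $e_t\le uR$, so (11) holds and the same analysis applies. The run is deterministic, and $\|\bar w_t-w_*\|^2\le14R^2$ shows that every query lies in $\mathcal C$. Choosing $u=C2^{-\gamma}\sqrt\varepsilon$ gives the stated size and query count once $\gamma$ exceeds an absolute constant. $\blacksquare$

### Proof of Corollary 3

Normalize $L=R=1$.

*Part 1.* Let $F(w)=\frac12\|w-\theta\|^2$, with $\theta$ uniform in the unit ball. By Markov's inequality, the output is within $2\sqrt\varepsilon$ of $\theta$ with probability at least $\frac12$. There are at most $2^{bd}$ possible outputs. Hence $2^{(\gamma+1)d}=2^{bd}(2\sqrt\varepsilon)^d\ge\frac12$, which gives $\gamma\ge-2$.

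*Part 2.* Start at $w_1=0$. Obtain $w_{t+1}$ by unbiased coordinatewise rounding of $w_t^+=\Pi(w_t-\nabla F(w_t))$ to $\sqrt{\varepsilon/d}\,\mathbb Z^d$. The rounding has total variance at most $\varepsilon/4$. Combining the standard projected-gradient inequality

$$F(w_t^+)-F_*\le\tfrac12\|w_t-w_*\|^2-\tfrac12\|w_t^+-w_*\|^2$$

with smoothness gives

$$\frac1T\sum_{t=1}^T\mathbb E[F(w_{t+1})-F_*]\le\frac1{2T}+\frac\varepsilon4\le\varepsilon.$$

To return a uniformly random iterate, freeze the state after step $t$ with probability $1/(T-t+1)$. This needs one extra bit. The iterates have norm at most $2$, so by (F3) the number of states is at most $2(13/\sqrt\varepsilon)^d\le(32/\sqrt\varepsilon)^d$.

*Part 3.* We may assume that $T\le1/\varepsilon$, and hence that $T\le2^d$. All possible queries lie in a fixed set of size at most $T2^{bd}\le2^{(b+1)d}$. Theorem 2, with $\gamma+1$ in place of $\gamma$, gives the claim. $\blacksquare$
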